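# The limits of dimension in black-box nearest neighbor search

Claude

*Autonomous unpublished manuscript*

**Abstract**

Krauthgamer and Lee proved that, for $1<c<7/5$, the doubling dimension determines which $n$-point metric spaces admit efficient $c$-approximate nearest neighbor search ($c$-ANN) in the black-box model. Here efficient means $\mathrm{polylog}(n)$ query time and polynomial space. They also showed that this characterization fails for coarse approximations.

We show that for $c\ge 2$ no tractable parameter can replace it. Unless 3SAT has subexponential randomized algorithms, nothing computable in quasi-polynomial time characterizes efficient $c$-ANN. It is even NP-hard, under randomized reductions, to distinguish spaces with query time $O(n^{\varepsilon})$ from spaces that require $n^{1-\varepsilon}$ distance computations. The hard spaces remain hard for every approximation factor below $2c-1$, and this threshold is sharp. An explicit parameter, computable in time $n^{O(\log n)}$, bounds the number of distance computations from below for $c$-ANN and from above for $(2c-1)$-ANN, up to a factor of $O(\log n)$.

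We also show that for $c\ge2$ the number of distance computations does not govern the query time. Assume the randomized Strong Exponential Time Hypothesis, and fix any polynomial bound on preprocessing time. Then there are spaces where $O(\log n)$ distance computations suffice, yet queries take time $n^{\Omega(1)}$.

## 1 Introduction

**Nearest-neighbor search.** In the $c$-ANN problem we preprocess an $n$-point metric space $(X,d)$. Given a query $q$, we must then find $a\in X$ with $d(q,a)\le c\cdot d(q,X)$. In the *black-box model* of Krauthgamer and Lee [KL05], the query may be any point consistent with the triangle inequality, and it is seen only through an oracle for the distances $d(q,x)$, $x\in X$. A scheme is *efficient* if it has polynomial space and polylogarithmic query time. The basic question is which spaces have efficient schemes.

**Metric dimension.** For fixed $1<c<7/5$, the answer given in [KL05] is that an efficient scheme exists exactly when the doubling dimension $\dim(X)$ is $O(\log\log n)$. This answer has two strong features. First, the condition can be checked: $\dim(X)$ is NP-hard to compute exactly, but it can be approximated within a constant factor in polynomial time [HM06, GK13]. Second, the only obstruction to efficiency is a lack of information. Whenever polylogarithmically many oracle calls suffice, so do polylogarithmic time and polynomial space.

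Schemes for doubling spaces have since been much improved [HM06, CG06, AMVX26, GHSV26]. Coarse approximations are less well understood. An example in [KL05] has dimension $\Theta(\log n)$ and an efficient 3-ANN scheme, so a different parameter is needed. Statistical notions of intrinsic dimension and concentration of measure explain the behavior of many indexes [Pes00, CNBM01], but we know of no parameter that has been shown to characterize efficiency in this range. The closest negative result is due to Hetland [Het20]. He identified the best set of oracle calls for one given exact range query with a minimum dominating set, and deduced a logarithmic hardness of approximation. That is compatible with a characterization in the style of [KL05], which ignores polylogarithmic factors.

**Dimension for coarse approximations.** We ask whether *any* tractable parameter can do the job. Let $Q_c(X)$ be the number of oracle calls that a randomized $c$-ANN algorithm for $X$ needs in the worst case, with no limit on time or space. Let $\mathrm{Dim}$ be any function assigning a nonnegative integer to each finite metric space. For $c\le c'$, call $\mathrm{Dim}$ *$(c,c')$-faithful* if the following hold for every family of spaces.

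(i) If the family has an efficient $c$-ANN scheme, then $\mathrm{Dim}(X)=O(\log\log n)$ on the family.

(ii) If $\mathrm{Dim}(X)=O(\log\log n)$ on the family, then $Q_{c'}(X)\le\mathrm{polylog}(n)$ on the family.

A parameter that characterizes efficient $c$-ANN, as $\dim(X)$ does for $1<c<7/5$, is in particular $(c,c)$-faithful. Throughout, approximation factors are fixed rational numbers.

**Theorem 1.1.** *Assume that for some $\gamma>0$, 3SAT on formulas of size $s$ has no randomized algorithm with running time $2^{O(s^\gamma)}$. Let $2\le c\le c'$. Then there is a $(c,c')$-faithful parameter computable in quasi-polynomial time if and only if $c'\ge 2c-1$.*

The two directions come from the next two theorems, which are unconditional.

**Theorem 1.2.** *Let $c\ge2$ and $0<\varepsilon<1$. There are a constant $\kappa$ and a randomized algorithm that, given a 3CNF formula $\psi$ of size $s\ge2$ and an integer $D\ge\kappa\log s$, outputs in time $2^{O(D)}$ a metric space $X$ with $n\ge 2^D$ points and the following properties.*

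*(a) If $\psi$ is unsatisfiable, then with probability at least $3/4$, $X$ has a deterministic $c$-ANN scheme with space $O(n)$ and query time $O(s^\kappa+\log n)$.*

*(b) If $\psi$ is satisfiable, then $Q_{c'}(X)\ge n^{1-\varepsilon}$ for every $c'<2c-1$.*

Taking $D=\lceil(\kappa/\varepsilon)\log s\rceil$ shows that it is NP-hard, under randomized reductions, to distinguish query time $O(n^\varepsilon)$ from a need for $n^{1-\varepsilon}$ oracle calls. For $c=2$, all nonzero distances in $X$ lie in $\{1,2,3,4\}$.

**Theorem 1.3.** *For every $c>1$ and odd $t\ge1$ there is a parameter $\tau=\tau_{c,t}(X)\ge1$, computable in time $n^{t+O(1)}$, such that every space $X$ with $n\ge2$ points satisfies*
$$Q_c(X)\ge \tau/3\qquad\text{and}\qquad Q_{2c-1}(X)=O\big((\tau+n^{2/t})\log n\big).$$
*The upper bound is attained by a deterministic algorithm.*

For $t=2\lceil\log n\rceil+1$ we call $\lceil\log\tau\rceil$ the *median dimension* of $X$. For a large constant $t$ and $\varepsilon<1/2$, the theorem shows that the NP-hard problem above becomes solvable in polynomial time once $c'$ reaches $2c-1$.

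**Oracle calls and query time.** Setting computability aside, one might hope that $Q_c(X)$ itself characterizes efficiency. This second feature of [KL05] also fails, under either of two conjectures stated in Section 1.2.

**Theorem 1.4.** *Let $2\le c\le c'<2c-1$.*

*(a) Assume the randomized Strong Exponential Time Hypothesis. For every $\kappa$ there are $\delta>0$ and a family of spaces with $Q_c(X)=O(\log n)$ that has no $c'$-ANN scheme with preprocessing time $O(n^\kappa)$ and query time $O(n^\delta)$.*

*(b) Assume the partial match conjecture. The family of all spaces with $Q_c(X)\le\log^2 n$ has no efficient $c'$-ANN scheme, even with unlimited preprocessing.*

Our hardness results do not address $7/5\le c<2$. Also, the upper bound in Theorem 1.3 counts only oracle calls. We do not know whether small median dimension yields an efficient scheme for factors $c'\ge2c-1$.

### 1.1 Techniques

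**Lower bounds.** Our spaces are unions of three stars. If the query is not very close to any leaf, then the center of some star is a good answer. Otherwise, its distances to the other stars reveal a sign vector that extends a partial assignment attached to the nearby leaf. The idea of reading bits from distant points comes from [KL05, Lemma 2.5]. Here the assignments are partial, so the query controls the remaining signs.

For Theorem 1.2, the partial assignments are accepting views of a PCP verifier, as in the reductions to Max-Clique [FGLSS96, Zuc96, Hås99]. If $\psi$ is satisfiable, the query can display a correct proof and hide among the many views consistent with it. If not, few views are consistent with any given string. The main difficulty is that the search must also *find* these views, in time that can be as small as $\mathrm{polylog}(n)$. We place the verifier's tests at random on a deep tree. The consistent views then form a subcritical branching process, which is small for all strings at once. This is reminiscent of sequential decoding [Woz57].

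For Theorem 1.4, we lock the name of the nearest neighbor behind a search problem. Any solution to a partial match query points to $O(\log n)$ distances that spell out the name. A non-solution almost surely reveals nothing, because the hidden neighbor carries a random sample of an encoding of the query. The encoding comes from Rubinstein's protocol [Rub18], in the framework of [ARW17]. Known hardness results for ANN do not suffice by themselves, since we need *every* query, however malformed, to be answerable with few oracle calls.

**Upper bounds.** The pointwise median of an odd number of distance functions is itself a legal query. We show that, at the price of passing from $c$ to $2c-1$, a hard query can be replaced by a truncated median of $O(\log n)$ data points. These can be enumerated, and a linear program measures the difficulty of each. The program is a fractional version of the domination problem in [Het20]. The rest of the argument adapts familiar tools: fractional certificates [Aar08], halving strategies from exact learning [Heg95], and elimination by the triangle inequality [Vid86].

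### 1.2 Preliminaries

**The black-box model.** Logarithms are to base 2. We identify a query $q$ with the function $f=d(q,\cdot)$. Thus a *query* is any $f:X\to[0,\infty)$ with
$$|f(x)-f(y)|\le d(x,y)\le f(x)+f(y)\qquad\text{for all }x,y\in X. \tag{1}$$
In particular,
$$|f(y)-d(x,y)|\le f(x). \tag{2}$$

A scheme for a family consists of one query algorithm and stored data for each space. As in [KL05], preprocessing is unrestricted unless we say otherwise. Space is counted in words, and an oracle call or a comparison of distances takes unit time. Randomized algorithms must succeed on every query with probability at least $2/3$, and their bounds are worst-case. A parameter is computed from the rational distance matrix of $X$, and we suppress factors polynomial in the bit length of its entries.

**Complexity assumptions.** We use *partial match* in the following form: preprocess a list $P$ of $N$ vectors in $\{0,1\}^m$ so as to decide, given $z\in\{0,1\}^m$, whether some $p\in P$ has $p\cdot z=0$. The *partial match conjecture* says that for every $\kappa$ there is a $C$ such that, for $m=C\log N$, no randomized data structure has space $O(N^\kappa)$ and query time $O(\log^\kappa N)$. This is a form of the conjectured curse of dimensionality; see [BOR99, JKKR04].

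We use the randomized Strong Exponential Time Hypothesis (SETH) [IP01] only through the following consequence [Wil05]. For every $\varepsilon>0$ there is a $C_0$ such that no randomized algorithm decides in time $O(M^{2-\varepsilon})$ whether two lists of $M$ vectors in $\{0,1\}^{C_0\log M}$ contain an orthogonal pair, one vector from each list.

**Two proof systems.** A *test* on $v$ variables is a set of pairwise inconsistent partial assignments of signs to the variables. An assignment $\alpha\in\{\pm1\}^v$ *passes* the test if it extends one of them. Håstad's theorem on amortized free bits reads as follows, with one test for each random string of the verifier.

**Theorem 1.5 ([Hås99]).** *For every $\beta>0$ there are integers $\ell\ge6$ and $1\le F\le2^{\beta\ell}$, and a polynomial-time algorithm that maps a 3CNF formula $\psi$ to a list of tests, each with at most $F$ members. If $\psi$ is satisfiable, some assignment passes all the tests. Otherwise, every assignment passes at most a $2^{-\ell}$ fraction of them.*

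**Theorem 1.6 ([Rub18]).** *For every integer $C\ge1$ and every sufficiently large multiple $m$ of $C$, there are a set $\Omega$ of size $O_C(m)$, an integer $R\ge m$, and subsets $S_{p,\mu},G_z\subseteq\Omega$, indexed by $p,z\in\{0,1\}^m$ and $\mu\in\{0,1\}^{m/C}$, such that $|G_z|=R$ and:*

- *if $p\cdot z=0$, then $G_z\subseteq S_{p,\mu}$ for some $\mu$;*
- *if $p\cdot z\ne0$, then $|G_z\cap S_{p,\mu}|\le0.9R$ for every $\mu$.*

*Each set is computable in time $m^{O(1)}$, with an exponent independent of $C$.*

This is the Merlin–Arthur protocol in the proof of [Rub18, Theorem 3.1], before its final repetition step, with its parameter $T$ a large constant. The string $\mu$ is Merlin's message, padded. The set $\Omega$ consists of the pairs (random position, message of Bob), with all positions duplicated equally often so that their number $R$ lies in $[m,2m]$. The set $G_z$ contains the pairs that Bob produces, and $S_{p,\mu}$ contains those that Alice accepts.

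## 2 Lower bounds

In this section we prove Theorems 1.2 and 1.4. Both use the following construction. Fix $c\ge2$ and put $H=c+1$.

**Constellations.** Take disjoint finite sets $A$ (*items*), $K$ (*keys*) and $B$ (*beacons*). Add one point to each, its *hub* $o_A$, $o_K$ or $o_B$, to form three *stars*. Let $\varphi$ be a symmetric function with values in $\{-1,0,1\}$, defined on pairs of points from different stars, that vanishes when either point is a hub. For $x\ne y$, set
$$d(x,y)=\begin{cases}c-1&\text{if $x,y$ are in the same star and one is its hub,}\\ 2c-2&\text{if $x,y$ are in the same star and neither is its hub,}\\ H+\varphi(x,y)&\text{if $x,y$ are in different stars.}\end{cases}$$
This is a metric by Lemma A.1 in the appendix.

We always take $B=B_0\cup B_1$, a disjoint union with $|B_1|=\lceil\log|K|\rceil$. Each key $y$ has a distinct *name* in $\{\pm1\}^{B_1}$, which defines $\varphi(y,\cdot)$ on $B_1$. We set $\varphi=0$ on $K\times B_0$ and on $A\times B_1$. A *constellation* is therefore specified by $A$, $K$, $B_0$ and the values of $\varphi$ on $A\times(B_0\cup K)$.

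Given a query $f$, let $\sigma(y)=1$ if $f(y)>H$, and $\sigma(y)=-1$ otherwise. By (2),
$$\text{if } f(x)<1 \text{ and } \varphi(x,y)\ne0,\ \text{ then } \sigma(y)=\varphi(x,y). \tag{3}$$
A *shortlist* for $f$ is a set of items that contains every item $a$ with $f(a)<1$.

**Lemma 2.1 (Shortlists suffice).** *Given a shortlist $J$, one can find a $c$-approximate nearest neighbor in time $O(|B|+|J|)$, using a table of size $O(|K|)$.*

*Proof.* Evaluate $f$ on the hubs, on $B$, on $J$, and on the key named $\sigma|_{B_1}$ if there is one. Return the closest of these points.

Let $x$ be an exact nearest neighbor. If $f(x)\ge1$, then the hub $o$ of its star has $f(o)\le f(x)+c-1\le cf(x)$. If $f(x)<1$, then $x$ itself was examined. For a key this follows from (3), and for the other points it is immediate. □

**Lemma 2.2 (Hard queries).** *Let $a\in A$, and let $\xi:K\cup B\to[-1,1]$ satisfy $|\xi(y)-\varphi(a,y)|\le\frac12$ for all $y$. Put $\xi(o_K)=\xi(o_B)=0$, and define*
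$$f(x)=\begin{cases}d(a,x)+\frac12&\text{if }x\in A\cup\{o_A\},\\ H+\xi(x)&\text{otherwise.}\end{cases}$$
*Then $f$ is a query, and for $1\le c'<2c-1$ its only $c'$-approximate nearest neighbor is $a$.*

*Proof.* Condition (1) is checked in Lemma A.2. We have $f(a)=\frac12$, and $f(x)\ge c-\frac12$ for all $x\ne a$. □

### 2.1 Hiding a satisfying assignment

Apply Theorem 1.5 to $\psi$ with $\beta=\varepsilon/2$. Let $v$ be the number of variables of the tests; by adding unused variables we may assume $v\ge4$. Put $b=2^{\ell-3}$ and $N=(bF)^D$. We take $\kappa$ large enough that $v^2\le s^\kappa$ and that the list of tests occupies at most $s^\kappa$ words. Note that $s^\kappa\le2^D\le N$.

**The test tree.** Take the complete $b$-ary tree of depth $D$, and label each non-root node with an independent, uniformly random test from the list. Call a node *alive* for an assignment $\alpha$ if $\alpha$ passes every test on the path from the root to that node.

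**Lemma 2.3.** *If $\psi$ is unsatisfiable, then with probability at least $3/4$, every assignment has fewer than $v$ alive non-root nodes.*

*Proof.* Fix $\alpha$. Explore the tree breadth first, examining only the children of alive nodes. Each examined node carries a fresh test, which $\alpha$ passes with probability at most $2^{-\ell}$, independently of the past.

Suppose that the search finds a $v$th alive non-root node. At that moment it has examined only children of the root and of the $v-1$ earlier such nodes. So there were $v$ successes within the first $bv$ trials. This has probability at most
$$\binom{bv}{v}2^{-\ell v}\le(eb2^{-\ell})^v=(e/8)^v.$$
A union bound over the $2^v$ assignments gives $(e/4)^v\le1/4$. □

*Proof of Theorem 1.2.* We build a constellation. An item consists of a leaf of the test tree and one member of each of the $D$ tests on its path, where these $D$ partial assignments must be mutually consistent. Let $B_0$ be the set of variables. Let $\varphi(a,i)$ be the sign that the item $a$ gives to the variable $i$, or $0$ if it gives none.

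The keys serve only as padding: $|K|=N$, and $\varphi=0$ on $A\times K$. Since $|A|\le N$ and $v\le N$, we have $N\le n\le4N$. The construction takes time $2^{O(D)}$.

(a) Assume the conclusion of Lemma 2.3. Given a query, read the assignment $\alpha=\sigma|_{B_0}$ and find its alive nodes by breadth-first search. This examines at most $bv$ nodes, each in time $O(Fv)$.

At an alive node, $\alpha$ extends exactly one member of the test. Each alive leaf therefore gives exactly one item consistent with $\alpha$, and every such item arises in this way. To retrieve these items, maintain at each alive node a number less than $N$ that encodes its path and the members chosen. At a leaf, look this number up in a table.

By (3), these items form a shortlist, and there are fewer than $v$ of them. Lemma 2.1 completes the search. The total time is $O(v^2+\log n)$. The list of tests, the tree labels and the two tables occupy $O(n)$ words.

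(b) Let $\alpha$ pass all the tests. Then the set $A_\alpha$ of items consistent with $\alpha$ has $b^D$ elements, one for each leaf. Put $\xi(i)=\alpha_i/2$ for $i\in B_0$, and $\xi=0$ on $K\cup B_1$. For each $a\in A_\alpha$, Lemma 2.2 gives a query $f_a$ whose only correct answer is $a$. There is a single function $f^0$, equal to $2c-\frac32$ on all items, such that each $f_a$ differs from $f^0$ only at $a$.

Consider an algorithm that makes at most $Q$ calls. Fix its random bits and run it with the oracle $f^0$, stopping it if it attempts more than $Q$ calls. It examines or outputs at most $Q+1$ points. For every other $a\in A_\alpha$, its run on $f_a$ is the same and so does not output $a$. Averaging over $a$ and over the random bits gives $Q+1\ge\frac23b^D$.

Since $\ell\ge6$, we have $F\le2^{\varepsilon\ell/2}\le b^\varepsilon$, and hence $b^D\ge(n/4)^{1/(1+\varepsilon)}$. As $1/(1+\varepsilon)>1-\varepsilon$, it follows that $Q\ge n^{1-\varepsilon}$ once $n$ exceeds a constant. We ensure this by enlarging $\kappa$. □

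### 2.2 Polynomial storage

We now turn to Theorem 1.4, which follows from an unconditional reduction.

**Theorem 2.4.** *Let $2\le c\le c'<2c-1$ and let $C\ge1$ be an integer. There is a $\delta\in(0,\frac1{30}]$ such that the following holds for every sufficiently large power of two $N$. From a list $P$ of $N$ vectors in dimension $m=C\log N$, one can construct a space $X$ with $N^2\le n\le2N^3$ points such that:*

*(a) $c$-ANN on $X$ can be solved deterministically with $O_C(\log n)$ oracle calls;*

*(b) any $c'$-ANN scheme for $X$ with query time $T\le n^\delta$ yields a randomized partial match structure for $P$ with query time $T\cdot m^{O(1)}$.*

*The construction time, and the space used in addition to the scheme, are $N^{O(1)}$. The exponents written $O(1)$ do not depend on $C$.*

*Proof.* Apply Theorem 1.6. There are $N^2$ pairs $\pi=(p,\mu)$ with $p\in P$. Let $C_1=C_1(C)\ge1$ satisfy $|\Omega|\le C_1\log N$. Choose $\eta\in(0,1]$ with $\eta\log(eC_1/\eta)\le1$, and put $k=\lfloor\eta\log N\rfloor$ and $\delta=\eta/30$. Then $k\le R$, and
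$$\binom{|\Omega|}{k}\le(eC_1/\eta)^{\eta\log N}\le N.$$

The items are the pairs $(\pi,U)$ with $U\subseteq S_\pi$ and $|U|=k$. There are at most $N^3$ of them, so we can give them distinct names in $\{\pm1\}^{3\log N}$. The keys are the pairs $(\pi,j)$ with $1\le j\le3\log N$, and $B_0=\Omega$. For an item $a=(\pi,U)$, a beacon $\omega\in\Omega$ and a key $(\pi',j)$, set
$$\varphi(a,\omega)=\begin{cases}1&\text{if }\omega\in U,\\-1&\text{if }\omega\notin S_\pi,\\0&\text{otherwise,}\end{cases}\qquad \varphi(a,(\pi',j))=\begin{cases}\text{the $j$th sign in the name of $a$}&\text{if }U\subseteq S_{\pi'},\\0&\text{otherwise.}\end{cases}$$
For large $N$, this constellation has the stated size and construction time.

(a) Given a query $f$, read $Y=\{\omega\in\Omega:\sigma(\omega)=1\}$. By exhaustive search, which needs no oracle calls, look for a pair $\pi'$ with $Y\subseteq S_{\pi'}$. If there is one, read $\sigma$ on the $3\log N$ keys $(\pi',j)$, and list the item with that name if it exists.

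This produces a shortlist. Indeed, suppose that $a=(\pi,U)$ has $f(a)<1$. By (3), $U\subseteq Y\subseteq S_\pi$, so some $\pi'$ is found. It satisfies $U\subseteq Y\subseteq S_{\pi'}$, so by (3) again its keys spell the name of $a$. Lemma 2.1 now gives (a).

(b) Given $z\in\{0,1\}^m$, define
$$f^0(x)=\begin{cases}2c-\frac32&\text{if }x\in A,\\ c-\frac12&\text{if }x=o_A,\\ H+\frac12&\text{if }x\in G_z,\\ H-\frac12&\text{if }x\in\Omega\setminus G_z,\\ H&\text{otherwise.}\end{cases}$$
Run the scheme for at most $T$ steps with the oracle $f^0$. Whenever it examines or outputs an item $(\pi,U)$ or a key $(\pi,j)$, with $\pi=(p,\mu)$, check whether $p\cdot z=0$. Answer *yes* if some check succeeds, and *no* otherwise. This takes time $T\cdot m^{O(1)}$, and a *yes* is always correct.

Suppose that $p^*\cdot z=0$ for some $p^*\in P$, and choose $\pi^*=(p^*,\mu^*)$ with $G_z\subseteq S_{\pi^*}$. For the analysis only, let $U$ be a uniformly random $k$-subset of $G_z$. Then $a_U=(\pi^*,U)$ is an item. Put $\xi=f^0-H$ on $B$ and $\xi=\varphi(a_U,\cdot)$ on $K$. Since $U\subseteq G_z\subseteq S_{\pi^*}$, Lemma 2.2 applies. It gives a query $f_U$ whose only correct answer is $a_U$. This query differs from $f^0$ only at $a_U$ and at the keys $(\pi,j)$ with $U\subseteq S_\pi$.

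Fix random bits of the scheme for which the simulation answers *no*. The simulation then neither examines nor outputs any item of the form $a_U$. Moreover, every key $(\pi,j)$ that it examines has $|G_z\cap S_\pi|\le0.9R$, and so
$$\Pr_U[U\subseteq S_\pi]\le0.9^k.$$
We have $T=O(N^{0.1\eta})$ and $0.9^k=O(N^{-0.15\eta})$, so $T\cdot0.9^k\le\frac13$ for large $N$. Hence, with probability at least $\frac23$ over $U$, the run on $f_U$ coincides with the simulation and does not output $a_U$.

The scheme errs on each $f_U$ with probability at most $\frac13$. Therefore $\frac23\Pr[\textit{no}]\le\frac13$, that is, $\Pr[\textit{no}]\le\frac12$. Two independent repetitions reduce the error to at most $\frac14$. □

*Proof of Theorem 1.4.* (a) Given $\kappa$, choose $\kappa'\ge1$, independent of $C$, so that constructing $X$ and preprocessing it in time $O(n^\kappa)$ together take time $O(N^{\kappa'})$. Let $C_0$ be the constant given by SETH for $\varepsilon=1/(5\kappa')$, and put $C=\lceil2\kappa'C_0\rceil$. We take the family of spaces that Theorem 2.4 constructs for this $C$.

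Suppose that this family has a scheme with preprocessing time $O(n^\kappa)$ and query time $O(n^{\delta/2})$, where $\delta$ comes from Theorem 2.4. Then partial match in dimension $C\log N$ can be solved with preprocessing time $O(N^{\kappa'})$ and query time $O(N^{1/2})$.

Given two lists of $M$ vectors in dimension $C_0\log M$, let $N$ be the least power of two with $N\ge M^{1/(2\kappa')}$. Pad the vectors with zeros to dimension $C\log N$. Cover the first list by $O(M/N)$ groups of size $N$, and build $O(\log M)$ independent structures for each group. Query all of them with every vector of the second list. This detects an orthogonal pair with high probability, in time
$$O\big((M^{3/2}+M^{2-1/(4\kappa')})\log M\big),$$
contrary to the choice of $C_0$.

(b) For every $C$ and all large $N$, the spaces of Theorem 2.4 satisfy $Q_c(X)\le\log^2n$. An efficient scheme for all such spaces would solve partial match in dimension $C\log N$ with space $O(N^{\kappa})$ and query time $O(\log^{\kappa}N)$, for one $\kappa$ and every $C$. This contradicts the conjecture. □

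## 3 The median dimension

In this section we prove Theorem 1.3 and deduce Theorem 1.1. Fix $c>1$ and an odd $t$, and let $X$ be any space with $n\ge2$ points.

**Median queries.** For $\mathbf a=(a_1,\dots,a_t)\in X^t$ and $h>0$, let
$$g(y)=\operatorname{median}\{d(a_1,y),\dots,d(a_t,y)\},\qquad f(y)=\max\{g(y),h\}.$$
Then $f$ is a query. It is 1-Lipschitz because medians and maxima preserve this property. Further, any two strict majorities intersect. So for all $x,y$ there is an $i$ with $d(a_i,x)\le g(x)$ and $d(a_i,y)\le g(y)$, whence $d(x,y)\le f(x)+f(y)$.

Define
$$E_y=\{x\in X:|f(y)-d(x,y)|\ge h/c\}.$$
By (2), a call at $y$ certifies that every point of $E_y$ is at distance at least $h/c$ from the query. Let
$$\tau(\mathbf a,h)=\max\Big\{\sum_{x\in X}w_x\;:\;w\ge0,\ \sum_{x\in E_y}w_x\le1\text{ for all }y\in X\Big\}.$$
Since $y\in E_y$, this value lies in $[1,n]$. Finally, put
$$\tau=\tau_{c,t}(X)=\max_{\mathbf a,h}\tau(\mathbf a,h).$$

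**Lemma 3.1.** *The value $\tau$ can be computed in time $n^{t+O(1)}$.*

*Proof.* Fix $\mathbf a$. The condition $x\in E_y$ says that the continuous function $h\mapsto|\max\{g(y),h\}-d(x,y)|-h/c$ is nonnegative. The zeros of this function are among the three numbers $c\,|g(y)-d(x,y)|$ and $c\,d(x,y)/(c\pm1)$. Over all $x,y$, these numbers cut $(0,\infty)$ into $O(n^2)$ points and open intervals, and the sets $E_y$ are constant on each. It suffices to solve one linear program for each piece and each $\mathbf a$. □

### 3.1 Median queries are hard

**Lemma 3.2.** $Q_c(X)\ge\tau/3$.

*Proof.* Take $\mathbf a$, $h$ and $w$ attaining $\tau$. Choose $r\in(0,h/c)$ such that $|f(y)-d(x,y)|\le r$ whenever $x\notin E_y$. This is possible because $X$ is finite. For $x\in X$, define
$$f_x(y)=\operatorname{median}\{d(x,y)-r,\ f(y),\ d(x,y)+r\}.$$
Then $f_x\ge r$ everywhere, $f_x(x)=r$, and $f_x(y)=f(y)$ unless $x\in E_y$.

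We check that $f_x$ is a query. It is 1-Lipschitz. If $f_x\ge f$ at both $y$ and $y'$, then $f_x(y)+f_x(y')\ge d(y,y')$ because $f$ is a query. Otherwise, say $f_x(y)<f(y)$. Then $f_x(y)=d(x,y)+r$, while $f_x(y')\ge d(x,y')-r$, so the sum is again at least $d(y,y')$.

Any correct answer $y$ to $f_x$ has $f_x(y)\le cr<h\le f(y)$, and hence $x\in E_y$.

Now fix the random bits of an algorithm that makes $Q=Q_c(X)$ calls. Let $Z$ be the set of at most $Q+1$ points that it examines or outputs on $f$. If $x\notin\bigcup_{y\in Z}E_y$, then the algorithm behaves identically on $f_x$, and its answer is wrong. If $x$ is drawn with probability $w_x/\tau$, the success probability is therefore at most $(Q+1)/\tau$. Thus $Q+1\ge\frac23\tau$.

Finally $Q\ge1$, since a query located at a point of $X$ must be answered by that point and $n\ge2$. Hence $\tau\le3Q$. □

### 3.2 The $(2c-1)$-ANN algorithm

Put $c'=2c-1$ and $\delta=1/\max\{3\tau,\,8(2n)^{2/t}\}$. The algorithm maintains a set of candidates $V\subseteq X$, and discards a $\delta$ fraction of them with every two calls.

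Let $V$ be nonempty and let $j=\lceil\delta|V|\rceil$. For $y\in X$, let $l_y\le u_y$ be the $j$th smallest and the $j$th largest of the numbers $d(x,y)$, $x\in V$, counted with multiplicity. At least $\delta|V|$ of these numbers are at most $l_y$, and fewer than $\delta|V|$ are strictly smaller. The symmetric statement holds for $u_y$. Set
$$W=\max_{y\in X}(u_y-l_y),\qquad L=\min_{y\in X}l_y.$$
The next lemma says that if all distance functions are concentrated on $V$, then a $\delta$ fraction of $V$ lies in a small ball.

**Lemma 3.3.** *For every nonempty $V\subseteq X$, we have $L\le(c-1)W$.*

*Proof.* Suppose not, and choose $r$ with $W<r<L/(c-1)$. Draw $a_1,\dots,a_t$ independently and uniformly from $V$. The event $g(y)<l_y$ requires more than $t/2$ of the distances $d(a_i,y)$ to be less than $l_y$. Its probability is at most $2^t\delta^{t/2}<1/(2n)$, and the same bound holds for $g(y)>u_y$. So we can fix $\mathbf a$ with $g(y)\in[l_y,u_y]$ for all $y$.

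Let $h=cr$. We claim that $x\notin E_y$ whenever $d(x,y)\in[l_y,u_y]$. On one side,
$$d(x,y)-f(y)\le d(x,y)-g(y)\le W<r.$$
On the other side, $g(y)-d(x,y)\le W<r$ and $h-d(x,y)\le cr-L<r$, so $f(y)-d(x,y)<r$. As $r=h/c$, the claim follows.

Thus $|E_y\cap V|<2\delta|V|$ for every $y$. Giving each point of $V$ the weight $1/(2\delta|V|)$ shows that $\tau(\mathbf a,h)\ge1/(2\delta)>\tau$, a contradiction. □

**The algorithm.** Start with $V=X$, and repeat the following round while $V$ is nonempty.

1. Find $y_1$ attaining $W$ and $y_2$ attaining $L$, and evaluate $f$ at both. Here $f$ denotes the input query.
2. Let $\rho$ be the smallest value of $f$ seen so far.
3. Remove from $V$ every $x$ with $|f(y_i)-d(x,y_i)|\ge\rho/c'$ for $i=1$ or $i=2$.

When $V$ is empty, output the closest point examined.

**Lemma 3.4.** *The algorithm returns a $c'$-approximate nearest neighbor after $O(\delta^{-1}\log n)$ calls.*

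*Proof.* When $x$ is removed, (2) gives $f(x)\ge\rho/c'$. Since $\rho$ never increases, its final value is at most $c'f(x)$ for every $x\in X$. It remains to show that each round removes at least $\delta|V|$ points. There are two cases.

- Suppose that $f(y_2)\le c'W/2$. Then $\rho/c'\le W/2$, so for the surviving points $x$ the values $d(x,y_1)$ lie in an open interval of length at most $W=u_{y_1}-l_{y_1}$. Such an interval cannot contain both a value at most $l_{y_1}$ and a value at least $u_{y_1}$. Hence one of the two corresponding groups, each of size at least $\delta|V|$, is removed entirely.

- Suppose that $f(y_2)>c'W/2$. By Lemma 3.3,
$$L\le(c-1)W=(c'-1)W/2\le(1-1/c')f(y_2).$$
At least $\delta|V|$ points $x\in V$ have $d(x,y_2)\le L$. Each of them satisfies $f(y_2)-d(x,y_2)\ge f(y_2)/c'\ge\rho/c'$, and is removed. □

Lemmas 3.1, 3.2 and 3.4 together prove Theorem 1.3. We can now prove the main theorem.

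*Proof of Theorem 1.1.* Suppose that $c'\ge2c-1$. The median dimension is computable in time $n^{O(\log n)}$. For its value of $t$, Theorem 1.3 gives $\tau\le3Q_c(X)$ and $Q_{c'}(X)=O(\tau\log n)$. These imply (i) and (ii).

Now suppose that $c'<2c-1$, and that $\mathrm{Dim}$ is $(c,c')$-faithful and computable in time $2^{O(\log^kn)}$, where $k\ge1$. Apply Theorem 1.2 with $\varepsilon=\frac12$ and $D=\lceil s^{\gamma/k}\rceil$, which is allowed for large $s$. Then $\log n=\Theta(s^{\gamma/k})$, so the query time in part (a) is polylogarithmic in $n$.

Consider all the spaces obtained from unsatisfiable formulas and test trees that satisfy the conclusion of Lemma 2.3. This family has an efficient $c$-ANN scheme. By (i), there is a constant $\lambda$ such that all its members satisfy
$$\mathrm{Dim}(X)\le\lambda\lceil\log\log n\rceil. \tag{4}$$

Next, consider the spaces that are obtained from satisfiable formulas and satisfy (4). By (ii) they have $Q_{c'}(X)\le\mathrm{polylog}(n)$, while Theorem 1.2(b) gives $Q_{c'}(X)\ge\sqrt n$. Their sizes are therefore bounded.

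So for large $s$, condition (4) never holds if $\psi$ is satisfiable, and holds with probability at least $3/4$ if it is not. Constructing $X$ and checking (4) decides 3SAT in randomized time $2^{O(s^\gamma)}$, contrary to the assumption. □

## A Triangle inequalities for the lower bounds

Recall that $c\ge2$, and that distances between different stars lie in $[c,c+2]$.

**Lemma A.1.** *Every constellation is a metric space.*

*Proof.* Consider three distinct points.

1. *All three lie in one star.* The distances within a star are those of a tree with edges of length $c-1$.

2. *They lie in three different stars.* Every side is at most $c+2\le2c$, and any two sides sum to at least $2c$.

3. *The points $x,x'$ share a star, and $y$ lies in another.* Then $d(x,x')\le2c-2<d(x,y)+d(x',y)$. Also,
$$|d(x,y)-d(x',y)|=|\varphi(x,y)-\varphi(x',y)|.$$
This is at most $1\le c-1$ if $x$ or $x'$ is the hub, and at most $2\le2c-2$ otherwise. In both cases it is at most $d(x,x')$. □

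**Lemma A.2.** *The function $f$ of Lemma 2.2 satisfies (1).*

*Proof.* Write $A^+=A\cup\{o_A\}$. For $y\notin A^+$ we have $f(y)\in[c,c+2]$ and $|f(y)-d(a,y)|\le\frac12$. Consider two distinct points $x,y$.

1. *Both lie in $A^+$.* Here $f=d(a,\cdot)+\frac12$, and (1) follows from the triangle inequality in $X$.

2. *Neither lies in $A^+$.* Then $f(x)+f(y)\ge2c\ge d(x,y)$. If one of them is a hub, then $|f(x)-f(y)|\le1\le d(x,y)$. Otherwise $|f(x)-f(y)|\le2\le d(x,y)$.

3. *$x\in A^+$ and $y\notin A^+$.* Then
$$\begin{aligned}f(x)+f(y)&\ge d(a,x)+d(a,y)\ge d(x,y),\\ f(y)-f(x)&\le d(a,y)-d(a,x)\le d(x,y),\\ f(x)-f(y)&\le(2c-\tfrac32)-c<c\le d(x,y).\end{aligned}$$
□
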